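# Estimating every local clustering coefficient without randomness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $G$ be a graph with $m$ edges. We give a deterministic algorithm that outputs the local clustering coefficient of every vertex of $G$ within additive error $\varepsilon$, in time $m^{5/4+\eta}\varepsilon^{-O(1)}$ for any fixed $\eta>0$. No vertex is excluded, and there is no failure probability. The best previous deterministic bound known to us is that of exact triangle counting. Its exponent is $18/13$, and would be $4/3$ even with quadratic-time matrix multiplication. Our result comes from a data structure that estimates the edge density between any two vertex sets, spending about $m^{1/4}$ time per listed vertex. We also give a deterministic almost-linear time algorithm for the global clustering coefficient, all local closure coefficients, and the relative-error guarantee previously obtained by VC-dimension sampling.

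**Keywords:** clustering coefficient · approximation algorithm · derandomization · discrepancy.

## 1 Introduction

In many networks, two neighbors of a vertex are likely to be adjacent. The *local clustering coefficient* of Watts and Strogatz [21] measures this tendency at one vertex: it is the edge density of that vertex's neighborhood. Computing it exactly everywhere amounts to counting the triangles at each vertex, for which no near-linear time algorithm is known.

The usual remedy is random sampling. De Lima, da Silva and Vignatti [8] used VC-dimension theory to show that one sample of $O(\log\Delta)$ edges, where $\Delta$ is the maximum degree, serves many vertices at once. For constant parameters, it gives relative error $\varepsilon$, with the prescribed confidence, at all vertices in at least $pm$ triangles. Such a vertex has degree above $\sqrt{2pm}$, so the guarantee covers at most $\sqrt{2m/p}$ vertices.

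We ask for estimates that are correct at every vertex, on every run. Relative error at all vertices would decide whether the graph has a triangle, so we allow additive error $\varepsilon$. The difficulty is that the neighborhoods can contain $\Theta(m^{3/2})$ edges in total, and a fixed sparse set of tests can miss almost all edges of a neighborhood. We show that a correct sample can nevertheless be chosen for each neighborhood without reading it in full.

### 1.1 Related Works

Chiba and Nishizeki (1985) [7] list all triangles in time $O(m\min\{\Delta,\sqrt m\})$. The method of Alon, Yuster and Zwick (1997) [2] counts the triangles at every vertex in time $m^{2\omega/(\omega+1)+o(1)}$, where $\omega$ is the matrix multiplication exponent. The recent bound $\omega\le9/4$ [15] makes this $m^{18/13+o(1)}$. On very dense graphs, the direct bound $n^{\omega+o(1)}$ is smaller. There has been further progress on lopsided instances [1] and on triangle listing [5]. To our knowledge, it does not lower the exponent for counting in general $m$-edge graphs.

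Wedge sampling [18, 19] attains additive error $\varepsilon$ at all vertices, with high probability, from $O(n\varepsilon^{-2}\log n)$ samples. It is faster than our algorithm, but does not certify its output. Other randomized methods include the streaming algorithm of Kutzkov and Pagh (2013) [12] and the adaptive estimator of Sarpe and Gionis (2025) [17].

On the deterministic side, Fox, Lovász and Zhao [9] estimate the number of triangles within $\varepsilon n^3$ in time $\varepsilon^{-O(1)}n^2$. Li and Vaughn (2026) [14] construct spectral sparsifiers in time $m^{1+o(1)}+n^2(\varepsilon^{-1}\log n)^{O(1)}$. Neither kind of guarantee resolves small neighborhoods. A sparsifier of constant accuracy, for example, controls the number of edges inside a set only up to a fraction of the set's total degree. This can far exceed the number of pairs in the set.

Our basic tools are known. Repeated halving is the classical way to build deterministic $\varepsilon$-approximations [6], and its greedy form for inner products appears in Karnin and Liberty (2019) [10]. We also use conditional expectations [16], and Bloom filters [4] built from the codes of Kautz and Singleton [11]. Our contribution is a way to supply the inner products for all neighborhoods cheaply, with a guarantee for each individual vertex.

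### 1.2 Our Results

Our main result, Theorem 4, is a deterministic algorithm that returns $\tilde l(v)$ with $|\tilde l(v)-l(v)|\le\varepsilon$ for every vertex $v$ of every graph, in time
$$m^{5/4+\eta}\,\varepsilon^{-O(1)}.$$
The exponent $5/4$ uses a recent bound on rectangular matrix multiplication [3, 20]. The improvement over exact counting does not depend on that bound. Le Gall's 2012 bound [13] gives exponent $1.258$, and schoolbook multiplication gives $4/3$.

In Section 3.1 we build the underlying data structure. After preprocessing within the same time, it estimates the number of edges between any sets $S,T$ within $\varepsilon|S||T|$, in time roughly $(|S|+|T|)m^{1/4}$ (Theorem 3). Section 3.2 gives the main algorithm, and a variant that runs in roughly $m\Delta^{2/3}$ time without matrix multiplication (Corollary 1).

In Section 3.3 we reach time $m^{1+\eta}$, for constant $\varepsilon$, when the error at $v$ is measured against the number of two-edge paths starting at $v$ (Theorem 5). This yields the guarantee of [8] with certainty, together with estimates of the global clustering coefficient and all local closure coefficients (Corollary 2).

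## 2 Preliminaries

We work on a word RAM with $O(\log m)$-bit words. Throughout, $\eta>0$ is an arbitrarily small constant, and $\tilde O$ hides a factor $(\varepsilon^{-1}\log m)^{O(1)}$. The exponent of that factor is absolute, except in Section 3.3, where it depends on $\eta$. We assume that the input accuracy satisfies $1/m\le\varepsilon<1$, since for smaller $\varepsilon$ exact counting meets our bounds.

### 2.1 Graphs and Local Clustering Coefficient

Let $G=(V,E)$ be a simple graph without isolated vertices, with $V=\{0,\dots,n-1\}$. Write $N_v$ for the neighborhood of $v$, $\delta_v$ for its degree, and $T_v$ for the number of triangles containing it. Put
$$W_v=\sum_{u\in N_v}(\delta_u-1),\qquad \operatorname{vol}(S)=\sum_{u\in S}\delta_u.$$
The indicator vector of $S$ is $\mathbf 1_S$, and $\|\cdot\|$ is the Euclidean norm.

**Definition 1.** *The local clustering coefficient of $v$ is $l(v)=T_v/\binom{\delta_v}{2}$. Its local closure coefficient [22] is $2T_v/W_v$. The global clustering coefficient is $2\sum_vT_v/\sum_vW_v$. A ratio with denominator zero is taken to be zero.*

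Order the vertices by nondecreasing degree, and direct each edge toward its later endpoint. A vertex of out-degree $t$ has $t$ neighbors of degree at least $t$, so $t\le\sqrt{2m}$. Let $a(S,T)$ be the number of arcs from $S$ to $T$. Then $T_v=a(N_v,N_v)$, and $a(S,T)+a(T,S)$ is the number of adjacent pairs in $S\times T$.

### 2.2 Rectangular Matrix Multiplication

The following parameter is familiar from Zwick's shortest-path algorithm [23].

**Definition 2.** *A number $\mu\in[1/2,1]$ is* admissible *if, for every fixed $\eta>0$, the integer product of an $r\times\lceil r^\mu\rceil$ and a $\lceil r^\mu\rceil\times r$ zero-one matrix can be computed deterministically in time $O(r^{1+2\mu+\eta})$.*

**Theorem 1 (see [3], Theorem 1.2, and [20], Theorem 1.1).** *Over the rationals, the exponent of multiplying an $r\times r^{1/2}$ matrix by an $r^{1/2}\times r$ matrix is $2$. Hence $\mu=1/2$ is admissible.*

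The value $\mu=0.5302$ is admissible by [13, Table 1], and $\mu=1$ by schoolbook multiplication. We fix an admissible $\mu$ and write
$$\gamma=\frac{\mu}{1+2\mu}.$$
The three choices give $\gamma=1/4$, $\gamma<0.258$ and $\gamma=1/3$, respectively.

### 2.3 Balanced Colorings and Halving

**Lemma 1.** *Let a family of subsets of $U$ have total size $z\ge1$. Let $D$ be a power of two, and let $\kappa\ge\lg(zD)+2$ be an integer. In time $(|U|+z)\kappa^{O(1)}$ one can color $U$ with $D$ colors so that each member $X$ has at most $\kappa\lceil|X|/D\rceil$ elements of any color.*

*Proof.* Cut each member $X$ into $\lceil|X|/D\rceil$ pieces of size at most $D$. We choose the $\lg D$ bits of the colors one position at a time. Let $\Phi$ count the pairs consisting of a piece and a $\kappa$-subset of it whose elements agree on all positions chosen so far. Initially $\Phi\le zD^\kappa/\kappa!$.

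Uniformly random bits in the next position multiply $\Phi$ by $2^{1-\kappa}$ in expectation. Fix these bits element by element, never increasing the conditional expectation. At the end,
$$\Phi\le zD/\kappa!<1,$$
so every piece has fewer than $\kappa$ elements of each color.

To evaluate the conditional expectation, split each piece into groups that agree on the earlier positions. A group with $a$ zeros, $b$ ones and $c$ undecided bits contributes
$$\sum_{i=0}^{\kappa}\binom ci2^{-i}\left(\binom a{\kappa-i}+\binom b{\kappa-i}\right).$$
This is computable exactly in time $\kappa^{O(1)}$. Fixing an element changes one group in each piece containing it. □

Algorithm 1 selects a weighted sample from a set of items. It sees the items only through a symmetric score $\Gamma(i,i')$.

**Algorithm 1:** halve$(I,j,\Gamma)$

```
w ← 1; R ← ∅
while I ≠ ∅ do
    split I into batches of size j and a remainder of size < j
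    add each item i of the remainder to R, with weight w_i = w
    for each batch B do
        w_B ← w
        for i ∈ B in order do
            choose σ_i ∈ {−1,+1} with σ_i · Σ_{i'∈B, i'<i} σ_{i'} Γ(i,i') ≤ 0
        if most signs in B are +1, negate all signs in B
    I ← the items that received sign +1;  w ← 2w
return R with its weights
```

**Lemma 2.** *Let $|I|=s\ge1$ and $\lambda\ge\lfloor\lg s\rfloor+1$. Algorithm 1 has the following properties.*

1. *We have $|R|\le\lambda j$. At most $sj$ scores are read, and each item occurs in at most $\lambda j$ of them.*
2. *Summing over the batches of all iterations, $\sum_Bw_B\le\lambda s/j$. In each batch, $\sum_{i'<i}\sigma_i\sigma_{i'}\Gamma(i,i')\le0$.*
3. *For any vectors $(x_i)_{i\in I}$, put $e_B=\sum_{i\in B}\sigma_ix_i$, using the signs of batch $B$. Then*
$$\sum_{i\in R}w_ix_i-\sum_{i\in I}x_i=\sum_Bw_Be_B.$$
4. *If $\Gamma(i,i')=\langle x_i,x_{i'}\rangle$ and $\|x_i\|^2\le\rho$ for all $i$, this difference has norm at most $\lambda s\sqrt{\rho/j}$.*

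*Proof.* The iteration with weight $w$ starts with at most $s/w$ items, so there are at most $\lambda$ iterations. This gives (1) and the first part of (2). The second part follows from the choice of signs and is unaffected by negating them all.

Processing $B$ replaces $w_B\sum_{i\in B}x_i$ by $2w_B\sum_{i\in B:\,\sigma_i=1}x_i$. The change is $w_Be_B$, which proves (3).

Under the assumptions of (4), expanding the square and using (2) gives $\|e_B\|^2\le j\rho$. Now apply the triangle inequality in (3). □

## 3 Estimation for the Local Clustering Coefficient

We want to apply Algorithm 1 to the adjacency rows of the neighbors of each vertex. Computing its scores directly is too slow, and a table of all scores is too large. We therefore compress the rows, divide them into classes, and tabulate scores only within a class. Long rows need larger samples per class, but there are fewer such rows and hence fewer classes. These two effects cancel.

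### 3.1 Compression and Sample Size Results

For a power of two $D$, let $U_D$ be the set of vertices with out-degree in $(D/2,D]$. Then $|U_D|\le2m/D$, and $U_D$ is empty unless $D\le3\sqrt m$.

**Lemma 3.** *For each nonempty $U_D$, one can compute in time $\tilde O(m)$ an integer $q=\tilde O(1)$ and zero-one vectors $f_u$ ($u\in U_D$) and $\phi(w)$ ($w\in V$) of dimension $Dq^2$, with the following properties. Each $\phi(w)$ has exactly $q$ ones and is stored as a list. Moreover,*
$$\langle f_u,\phi(w)\rangle=q\ \text{ if }u\to w,\qquad \langle f_u,\phi(w)\rangle\le\varepsilon q\ \text{ otherwise.}$$

*Proof.* By Lemma 1, find a coloring $h:V\to[D]$ in which each $u\in U_D$ has at most $\kappa=O(\log m)$ out-neighbors of any color. Let $b=\lceil\lg n\rceil$, and let $q$ be the least prime that is at least $\kappa b/\varepsilon$. Let $P_w\in\mathbb F_q[X]$ be the polynomial whose coefficients are the $b$ binary digits of $w$. Define $\phi(w)$ as the indicator of
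$$\{(h(w),x,P_w(x)):x\in\mathbb F_q\}\subseteq[D]\times\mathbb F_q^2.$$
Let $f_u$ be the coordinatewise maximum of $\phi(w)$ over the out-neighbors $w$ of $u$.

The case $u\to w$ is immediate. Otherwise, only the at most $\kappa$ out-neighbors with color $h(w)$ can contribute to $\langle f_u,\phi(w)\rangle$. Each of their polynomials agrees with $P_w$ at fewer than $b$ points. The inner product is therefore at most $\kappa b\le\varepsilon q$.

The vectors $f_u$ have at most $2mq^2$ entries in total, which gives the time bound. □

**Theorem 2.** *Let $F$ be an $N\times d$ zero-one matrix with $Nd\le M$ and $d\le\sqrt M$, where $M\le m^{O(1)}$. After deterministic preprocessing in time $O(M^{1+\gamma+\eta})$, the following query can be answered deterministically. Given a set $S$ of rows and a nonnegative integer vector $y$, listed by its nonzero entries, estimate $\mathbf 1_S^{\mathsf T}Fy$ within $\varepsilon|S|\,\|y\|_1$. The query time is $\tilde O((|S|+|\operatorname{supp}y|)M^\gamma)$.*

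*Proof.* Put $r=\lceil M^{1/(1+2\mu)}\rceil$ and $L=\lceil r^\mu\rceil$. Then
$$L=O(M^\gamma),\qquad Nd\le rL^2,\qquad d\le L^2,$$
where the last inequality uses $\mu\ge1/2$. If $d\le L$, answer each query exactly in time $O(|S|L)$. Assume from now on that $d>L$.

*Preprocessing.* Divide the rows $f_u$ into $g=\lceil N/r\rceil$ classes of at most $r$ rows. We have
$$g\le L^2/d+1\le 2L^2/d.\tag{1}$$
Tabulate $\langle f_u,f_{u'}\rangle$ for all pairs in the same class. One class requires $\lceil d/L\rceil\le2d/L$ matrix products of shape $r\times L\times r$. By (1), there are at most $4L$ products in total. Each takes time $O(M^{1+\eta})$ by Definition 2.

*Choosing the sample.* Let $\lambda=\lfloor\lg N\rfloor+1$ and
$$j=\left\lceil\frac{\lambda^2d}{\varepsilon^2L}\right\rceil\le\frac{2\lambda^2d}{\varepsilon^2L}.$$
Run Algorithm 1 separately on the part of $S$ in each class, reading the scores from the table. Let $R$ be the union of the samples. At most $|S|j=\tilde O(|S|L)$ scores are read, because $d\le L^2$. By (1) and Lemma 2,
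$$|R|\le g\lambda j\le4\lambda^3L/\varepsilon^2.\tag{2}$$
Apply Lemma 2(4) with $\rho=d$, and sum over the classes. This gives
$$\Big\|\sum_{u\in R}w_uf_u-\sum_{u\in S}f_u\Big\|\le\lambda|S|\sqrt{d/j}\le\varepsilon|S|\sqrt L.\tag{3}$$

*Answering the query.* Write $y=y'+y''$, where $y'$ retains the $L$ largest coordinates of $y$. Every coordinate of $y''$ is at most $\|y\|_1/L$, so
$$\|y''\|\le\|y\|_1/\sqrt L.\tag{4}$$
Return
$$\sum_{u\in S}\langle f_u,y'\rangle+\sum_{u\in R}w_u\langle f_u,y''\rangle.$$
By (3), (4) and the Cauchy–Schwarz inequality, the error is at most $\varepsilon|S|\,\|y\|_1$. The first sum takes time $O(|S|L)$. By (2), the second takes time $\tilde O(L\,|\operatorname{supp}y|)$. □

**Theorem 3.** *Every graph can be preprocessed deterministically in time $\tilde O(m^{1+\gamma+\eta})$ so that, given any $S,T\subseteq V$, the value $a(S,T)$ can be estimated within $2\varepsilon|S||T|$ in deterministic time $\tilde O((|S|+|T|)m^\gamma)$.*

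*Proof.* For each nonempty $U_D$, form the matrix $F$ with the rows $f_u$ of Lemma 3. It has at most $2mq^2$ entries and at most $3\sqrt m\,q^2$ columns. Preprocess it by Theorem 2 with $M=9mq^4$.

Given a query, put $S_D=S\cap U_D$ and $y=\sum_{w\in T}\phi(w)$. Then $|\operatorname{supp}y|\le\|y\|_1=q|T|$, and Lemma 3 gives
$$0\le\frac{\mathbf 1_{S_D}^{\mathsf T}Fy}{q}-a(S_D,T)\le\varepsilon|S_D||T|.$$
Theorem 2 estimates the fraction with a further error of at most $\varepsilon|S_D||T|$. Sum the estimates over the $O(\log m)$ values of $D$. The sets $S_D$ are disjoint and contain every vertex of $S$ with an outgoing arc, so the bound follows. □

### 3.2 Algorithm

The algorithm makes one query per vertex.

**Algorithm 2:** deterministicLocalClustering$(G,\varepsilon)$

```
direct every edge along the degree order
build the structure of Theorem 3 with accuracy ε/8
for each v ∈ V do
    if δ_v < 2 then l̃(v) ← 0
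    else
        T̃_v ← the estimate of a(N_v, N_v)
        l̃(v) ← 2T̃_v / (δ_v(δ_v − 1))
return l̃
```

**Theorem 4.** *On every graph, Algorithm 2 returns values with $|\tilde l(v)-l(v)|\le\varepsilon$ for all $v\in V$. It is deterministic and runs in time $\tilde O(m^{1+\gamma+\eta})$. With $\mu=1/2$, this is $\tilde O(m^{5/4+\eta})$.*

*Proof.* Theorem 3 gives $|\tilde T_v-T_v|\le\varepsilon\delta_v^2/4$. For $\delta_v\ge2$, this is at most $\varepsilon\binom{\delta_v}2$. The queries take total time $\tilde O(\sum_v\delta_vm^\gamma)=\tilde O(m^{1+\gamma})$, to which we add the preprocessing time. □

Running the algorithm with accuracy $\varepsilon p$ gives relative error $\varepsilon$ at every vertex with $l(v)\ge p$, whatever its degree.

When $\Delta$ is small, the same method needs neither compression nor matrix multiplication.

**Corollary 1.** *The guarantee of Theorem 4 can also be attained in deterministic time $\tilde O(m\Delta^{2/3})$.*

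*Proof.* Apply Lemma 1 to all neighborhoods, with $g=\Theta(\Delta^{1/3})$ colors. Each neighborhood then has $\tilde O(\Delta^{2/3})$ vertices of any color. List the equally colored pairs in every neighborhood and sort the list. In time $\tilde O(m\Delta^{2/3})$, this tabulates all nonzero values $|N_u\cap N_{u'}|$ for equally colored $u,u'$.

If $\delta_v\le\Delta^{2/3}$, compute $T_v$ by testing all pairs. Otherwise, run Algorithm 1 on each color class of $N_v$, with $x_u=\mathbf 1_{N_u}$, $\lambda=\lfloor\lg n\rfloor+1$ and $j=\lceil\lambda^2\Delta^{1/3}/\varepsilon^2\rceil$. The combined sample has $\tilde O(\Delta^{2/3})$ vertices. By Lemma 2(4), its weighted sum differs from $\sum_{u\in N_v}x_u$ by a vector of norm at most
$$\varepsilon\delta_v\Delta^{1/3}\le\varepsilon\delta_v^{3/2}.$$
Its inner product with $\mathbf 1_{N_v}$ therefore estimates $2T_v$ within $\varepsilon\delta_v^2$. The time spent on $v$ is $\tilde O(\delta_v\Delta^{2/3})$. Replace $\varepsilon$ by $\varepsilon/2$. □

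### 3.3 An Almost-Linear Time Variant

If we allow an error proportional to volume, the scores can be estimated recursively instead of tabulated. We choose one sample for many queries at once, certify it for at least half of them, and repeat on the others. Put $\theta=\lceil m^{\eta/2}\rceil$.

An *instance* consists of a zero-one matrix $A$, given by its nonzero entries, a power of two $D$ that bounds all its row and column sums, and a list of *tasks*. Task $t$ is a nonempty row set $S_t$ together with a nonempty column set $C_t$. Write $s_t=|S_t|+|C_t|$. The *size* of the instance is $z=\operatorname{nnz}(A)+\sum_ts_t$, where $\operatorname{nnz}$ counts nonzero entries.

**Lemma 4.** *Fix an integer $k$. Suppose that $A$ has at most $\theta^k$ rows and that $z,D,1/\varepsilon\le m^{O(1)}$. In deterministic time $\tilde O(\theta^2z)$, one can estimate $\mathbf 1_{S_t}^{\mathsf T}A\mathbf 1_{C_t}$ within $\varepsilon Ds_t$ for every task $t$.*

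*Proof.* We use induction on $k$. If $k\le2$ or $D\le\theta^2$, every column has at most $\theta^2$ ones. We then solve each task exactly by scanning the columns in $C_t$.

Otherwise, delete the zero rows. Answer $0$ for each task with $s_t\le\varepsilon D$, since its true value is at most $s_t^2\le\varepsilon Ds_t$. All remaining tasks have $s_t>\varepsilon D$.

*Coloring.* Color the rows with $D$ colors by Lemma 1, applied to the column supports, the sets $S_t$, and the set of all rows. Take $\kappa=O(\log m)$ to be a power of two. We may assume that $m$ is large enough that $\theta\ge2\kappa$.

Let $A_c$ consist of the rows of color $c$, and let $S_{t,c}$ be the part of $S_t$ with that color. Each column of $A_c$ has at most $\kappa$ ones. The matrix $A_c$ has at most $\kappa(\theta^{k-2}+1)\le\theta^{k-1}$ rows. Also,
$$|S_{t,c}|\le\kappa\lceil s_t/D\rceil\le\frac{2\kappa s_t}{\varepsilon D}.\tag{5}$$

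Define $x_c^t=A^{\mathsf T}\mathbf 1_{S_{t,c}}/\sqrt{s_t}$. The entries of $A^{\mathsf T}\mathbf 1_{S_{t,c}}$ are at most $\kappa$, and their sum is at most $D|S_{t,c}|$. Hence $\|x_c^t\|^2\le\rho:=2\kappa^2/\varepsilon$. Set
$$\lambda=\lg D+1,\qquad\tau=\frac{\varepsilon^2}{4\lambda^2},\qquad j=\lceil\rho/\tau\rceil.$$

*Scores.* For colors $c,c'$, let $Z=A_cA_{c'}^{\mathsf T}$. Then
$$\langle x_c^t,x_{c'}^t\rangle=\mathbf 1_{S_{t,c}}^{\mathsf T}Z\mathbf 1_{S_{t,c'}}/s_t.$$
Each one in $A_c$ shares its column with at most $\kappa$ ones of $A_{c'}$. Thus $Z$ has at most $\kappa\operatorname{nnz}(A_c)$ nonzero entries and can be listed in time $\tilde O(\operatorname{nnz}(A_c))$. Its entries are at most $D$, and its row and column sums are at most $\kappa D$.

Expand $Z=\sum_{i=0}^{\lambda-1}2^iZ_i$ in binary. The zero-one matrix $Z_i$ has at most $\theta^{k-1}$ rows, and its row and column sums are at most $\kappa D/2^i$. Apply the induction hypothesis to each $Z_i$, with the tasks $(S_{t,c},S_{t,c'})$ and accuracy $\varepsilon'=\varepsilon\tau/(8\lambda\kappa^2)$. Pairs containing an empty set have value zero and are omitted. By (5), the resulting error in $\langle x_c^t,x_{c'}^t\rangle$ is at most
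$$\frac{\lambda\varepsilon'\kappa D}{s_t}\cdot\frac{4\kappa s_t}{\varepsilon D}=\frac\tau2.$$
Rounding to multiples of $\tau/2$ gives numbers $\Gamma_t(c,c')$ within $\tau$ of these inner products.

*One round.* Let $\mathcal T$ be the set of unanswered tasks. Run Algorithm 1 on the $D$ colors with scores $\Gamma=\sum_{t\in\mathcal T}\Gamma_t$, computing only the scores it requests. For each batch $B$, put $e_B^t=\sum_{c\in B}\sigma_cx_c^t$ and compute
$$Q_B^t=j\rho+j^2\tau+2\sum_{c'<c\text{ in }B}\sigma_c\sigma_{c'}\Gamma_t(c,c').$$
Expanding the square shows that $Q_B^t\ge\|e_B^t\|^2\ge0$. By Lemma 2(2), the average of $Q_B^t$ over $t\in\mathcal T$ is at most $j\rho+j^2\tau\le2j^2\tau$.

Write $H=\sum_Bw_B\le\lambda D/j$. By Markov's inequality, at least half of the tasks in $\mathcal T$ pass the test
$$\sum_Bw_BQ_B^t\le4Hj^2\tau.$$
For each task that passes, Cauchy–Schwarz gives
$$\Big\|\sum_Bw_Be_B^t\Big\|^2\le H\sum_Bw_BQ_B^t\le4\lambda^2D^2\tau=\varepsilon^2D^2.$$
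Answer such a task with $\sum_{c\in R}w_c\mathbf 1_{S_{t,c}}^{\mathsf T}A\mathbf 1_{C_t}$. By Lemma 2(3), the error is at most
$$\sqrt{s_t}\cdot\varepsilon D\cdot\sqrt{|C_t|}\le\varepsilon Ds_t.$$
After $O(\log m)$ rounds, every task has been answered.

*Running time.* Computing an answer requires scanning the rows of $S_{t,c}$ for at most $\lambda j$ colors. By (5), this takes time $\tilde O(s_t)$. A round handles at most $Dj|\mathcal T|\le jz/\varepsilon$ numbers $\Gamma_t(c,c')$. Each color occurs in at most $\lambda j$ requested pairs, so the recursive instances have total size $\tilde O(z)$. Finally, $1/\varepsilon'=\tilde O(1)$ and the recursion has constant depth. The bound follows. □

**Theorem 5.** *Given vertex sets of total size $O(m)$, one can estimate $a(S,S)$ within $\varepsilon\operatorname{vol}(S)$, for every given set $S$, in deterministic time $\tilde O(m^{1+\eta})$. In the same time one can estimate every $T_v$ within $\varepsilon W_v$.*

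*Proof.* For each power of two $D$, consider the arcs whose tail has *degree* in $(D/2,D]$. Form a matrix with one row per tail. Distribute the arcs entering each head $w$ among as few columns as possible, with at most $D$ arcs per column. The orientation ensures that $\delta_w>D/2$, so $w$ receives at most $\delta_w/D+1\le3\delta_w/D$ columns.

A set $S$ defines a task $t$ consisting of the rows and columns of its vertices. It satisfies
$$D|S_t|\le2\operatorname{vol}(S),\qquad D|C_t|\le3\operatorname{vol}(S).$$
We can compute $|C_t|$ in time $O(|S|)$ without listing the columns. If $|C_t|>|S|/\varepsilon$, answer $0$, because the true value is at most $D|S|\le3\varepsilon\operatorname{vol}(S)$.

The remaining tasks have total size $O(m/\varepsilon)$. Lemma 4, with $k=O(1/\eta)$, solves each of them within $5\varepsilon\operatorname{vol}(S)$. Sum over $D$, and divide $\varepsilon$ by $O(\log m)$.

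For the last statement, let $S$ consist of the neighbors of $v$ with degree at least two. Then $a(S,S)=T_v$ and $\operatorname{vol}(S)\le2W_v$. □

**Corollary 2.** *For fixed $0<p<1$, the following can be computed in deterministic time $\tilde O(m^{1+\eta})$:*

1. *every local closure coefficient, and the global clustering coefficient, within additive error $\varepsilon$;*
2. *values with $|\tilde l(v)-l(v)|\le\varepsilon l(v)$ for every $v$ such that $T_v\ge pm$, which is the guarantee of [8].*

*Proof.* For (1), apply Theorem 5 with accuracy $\varepsilon/2$. For (2), use accuracy $\varepsilon p/2$ and the bound $W_v\le2m$. □

The two algorithms combine into a single error bound that is at least as strong as both, up to a constant factor.

**Corollary 3.** *In deterministic time $\tilde O(m^{5/4+\eta})$, one can compute values $\tilde T_v$ such that, for every vertex $v$,*
$$|\tilde T_v-T_v|\le\varepsilon\sum_{u\in N_v}\min\{\delta_u-1,\delta_v\}.$$

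*Proof.* Let $X=\{u\in N_v:2\le\delta_u\le\delta_v\}$ and $Y=\{u\in N_v:\delta_u>\delta_v\}$. Then
$$T_v=a(X,X)+a(X,Y)+a(Y,N_v).$$
Theorem 5 estimates the first term within $\varepsilon\operatorname{vol}(X)\le2\varepsilon\sum_{u\in X}(\delta_u-1)$. Theorem 3 estimates each of the others within $2\varepsilon\delta_v|Y|$. Replace $\varepsilon$ by $\varepsilon/4$. □

## 4 Conclusion

All local clustering coefficients can be estimated with certainty in time $m^{5/4+\eta}\varepsilon^{-O(1)}$, polynomially below the known worst-case cost of computing them. The global coefficient, the closure coefficients and the guarantee of [8] need only almost-linear time.

We have not proved that $5/4$ is optimal. Our method saves nothing on a neighborhood of size $m^{1/4}$ whose vertices have out-degree about $\sqrt m$, because one batch is then as large as the whole neighborhood. Whether this case also admits a deterministic almost-linear time algorithm remains open.
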